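# Minimax limits of goodness-of-fit testing of posterior classification probabilities in nonparametric mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Kolei and Marbac validate a model-based clustering by testing whether the fitted posterior probabilities have the distribution that the fitted model predicts. We determine how powerful a test of this hypothesis can be for nonparametric mixtures on $[0,1]^d$ with at least three conditionally independent blocks, fitted by Kullback–Leibler projection. The data density ranges over a sufficiently large $\beta$-Hölder ball and is uniformly close to a fixed mixture with positive, linearly independent components. If $q$ is the dimension of the largest block, the minimax separation rate in Lévy distance is exactly $(\ln n/n)^{\beta/(2\beta+q)}$. We show that this is also the minimax rate for estimating the posterior probabilities uniformly. Testing is therefore no easier than estimation, and the fixed dimension of the simplex does not remove the curse of dimensionality. The same rate holds, up to logarithms, in a sliced Wasserstein distance. In Kolmogorov distance no test is uniformly consistent. The difficulty comes from the weakness of the null hypothesis: if the level is required only when the mixture is correct, the same Wasserstein alternatives are detected at a polynomially faster rate, which is $n^{-1/2}$ when $4\beta^2>qd$.

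**keywords:** Clustering; Goodness-of-fit; Minimax testing; Misspecification; Moment matching; Nonparametric mixture models.

## 1 Introduction

A finite mixture model attaches to each observation a vector of posterior probabilities of classification. El Kolei and Marbac (2025) propose to assess the model through these vectors alone. They call a fitted mixture *weakly well-specified for soft clustering* when the vector has the same distribution under the fitted mixture as under the data distribution. They test this property with empirical likelihood ratios computed on subsamples, following Braun (1980). Since the vector lives on a simplex whose dimension depends only on the number of clusters, they argue that their approach avoids the curse of dimensionality.

Their theory allows infinite-dimensional parameters, at a price. The moment functions must be estimated at a rate $n^{-\tau}$, with $\tau>1/3$, uniformly over the observations. The subsamples have size $n^\rho$ with $\rho<2\tau$, and the local alternatives have size $n^{-\rho/2}$, which exceeds the uniform estimation error. Whether such uniform rates hold for nonparametric mixtures is left open.

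It is natural to suspect that this loss is caused by the method. Nonparametric testing is usually polynomially easier than estimation. For a $\beta$-smooth function of $q$ variables, the respective rates in $L^2$ are $n^{-2\beta/(4\beta+q)}$ and $n^{-\beta/(2\beta+q)}$ (Ingster and Suslina, 2003). Moreover, orthogonalization often removes the first-order effect of a nuisance parameter (Neyman, 1959).

We show that no method gives such a gain for this null hypothesis. We work with mixtures of conditionally independent blocks (Hall and Zhou, 2003; Allman et al., 2009; Chauveau and Hoang, 2016), on a cube, and with Hölder densities near a regular mixture. In this setting, the separation rate in Lévy distance equals the uniform estimation rate, including its logarithm, for every smoothness and every number $K\geq 2$ of components (Theorems 1 and 2). For two components, under further conditions, the same exponent holds in Kolmogorov distance when the posterior probabilities have a bounded density (Theorem 3). Orthogonalization does give a polynomial gain, in Wasserstein distance, when the null hypothesis is that the mixture is correct (Theorem 4).

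Earlier rates for these mixtures assume that the model is correct. Bonhomme et al. (2016) study series estimators based on tensor decompositions. Du Roy de Chaumaray et al. (2025) obtain $L^1$ rates for the maximum smoothed likelihood estimator. In the closely related hidden Markov model, Abraham et al. (2022) reach the optimal supremum-norm rate. The null hypothesis considered here contains densities outside the model, so we need a supremum-norm rate for the Kullback–Leibler projection under misspecification. We know of no earlier lower bound for this testing problem.

Our lower bound uses the moment-matching method of Lepski et al. (1999), with priors obtained by Chebyshev extrapolation as in Wu and Yang (2019). It also uses the classical second moment bound for sparse mixtures (Ingster and Suslina, 2003). Its closest discrete analogue is the hardness of label-invariant properties (Valiant and Valiant, 2011). Two further ingredients are needed. The first is a family of misspecified densities whose projection is known exactly, and for which the null hypothesis holds when two functions are rearrangements of each other. The second is a compensation step that enforces this exact constraint without being detected. Han and Niles-Weed (2024) treat related permutation constraints by a different method.

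Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their limits. Appendix A proves the theorems from four lemmas, which are proved in Appendix B.

**Notations.** The Lebesgue measure of a set $E$ is $|E|$. The norm $\|f\|_{C^\beta}$ controls the derivatives of $f$ up to order $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of those of highest order. The law of an i.i.d. sample of size $n$ from $p$ is $\mathbb P_p$. The letter $C$ denotes a positive constant that may change between occurrences. It may depend on the class of densities, but not on $n$ or on the member of the class.

## 2 Goodness-of-fit testing in nonparametric mixtures

### 2.1 Conditional probabilities of classification of the fitted mixture

Fix $K\geq2$ and $J\geq3$. An observation is $x=(x_1,\ldots,x_J)\in\mathcal X=\prod_j\mathcal X_j$, where $\mathcal X_j=[0,1]^{d_j}$. Let $d=\sum_jd_j$, and order the blocks so that $q=d_1=\max_jd_j$. The model and its posterior probabilities are

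$$
g_\theta(x)=\sum_{k=1}^K\pi_k\prod_{j=1}^Jf_{kj}(x_j),\qquad
c_{\theta,k}(x)=\frac{\pi_k\prod_jf_{kj}(x_j)}{g_\theta(x)},
$$

where $\theta$ gathers a probability vector $\pi$ and arbitrary densities $f_{kj}$. The data density $p$ need not belong to the model. Given a reference mixture $g^\circ=g_{\theta^\circ}$, it ranges over

$$
\mathcal P=\{p\text{ density on }\mathcal X:\ \|p-g^\circ\|_\infty\leq\eta,\ \|p\|_{C^\beta}\leq L\}.
$$

**Assumptions 1.**

1. The proportions $\pi^\circ_k$ are positive, and the densities $f^\circ_{kj}$ are continuous and positive.
2. For each $j$, the functions $f^\circ_{1j},\ldots,f^\circ_{Kj}$ are linearly independent.
3. We have $\beta>0$, $0<\eta\leq\eta_0(\theta^\circ)$ and $L\geq L_0(\theta^\circ,\eta,\beta)$, where $\eta_0$ and $L_0$ are constants given by the proofs.

Under these assumptions, Lemma 1 shows that $\theta\mapsto\mathrm{KL}(p\,\|\,g_\theta)$ has a unique minimizer $\theta^\star$ over the whole model, up to labels and null sets. We label it by proximity to $\theta^\circ$, and write $g^\star=g_{\theta^\star}$ and $c^\star=c_{\theta^\star}$.

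### 2.2 On the size of the null hypothesis

The null hypothesis of El Kolei and Marbac (2025) is

$$
\mathcal H_0:\quad c^\star(X)\text{ has the same distribution when }X\sim p\text{ as when }X\sim g^\star.
$$

It holds when $p=g^\star$, but also in many other cases.

**Example 1.** Let $\theta$ be close to $\theta^\circ$. For $j=2,3$, let $b_j$ be a smooth function orthogonal to $f_{1j},\ldots,f_{Kj}$. For a small smooth function $b_1$, set

$$
p(x)=g_\theta(x)\{1+b_1(x_1)b_2(x_2)b_3(x_3)\}.
$$

The proof of Lemma 2 shows that the projection of $p$ is exactly $\theta$. Suppose that, on the support of $b_1$, the densities $f_{k1}$ are constant except that $f_{11}$ carries a factor $1+t(x_1)$. Suppose also that $\int b_1=0$, and that $t$ is supported on two regions of equal volume where $b_1$ equals $\alpha$ and $-\alpha$. Then $\mathcal H_0$ holds whenever the restrictions of $t$ to these regions are rearrangements of each other.

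### 2.3 Hypothesis testing with separated alternatives

Let $F$ and $F^\star$ be the cumulative distribution functions on $\mathbb R^K$ of $c^\star(X)$ under $p$ and under $g^\star$. Let $\mathcal E$ be the class of functions $c\mapsto\varphi_0(u^\top c)$ on the simplex, where $u\in[0,1]^K$ and $\varphi_0$ is 1-Lipschitz with $\varphi_0(0)=0$. We consider the Lévy, sliced Wasserstein and Kolmogorov discrepancies

$$
D_{\rm L}(p)=\inf\{\varepsilon>0:\ F^\star(z-\varepsilon\mathbf 1)-\varepsilon\leq F(z)\leq F^\star(z+\varepsilon\mathbf 1)+\varepsilon\ \text{ for all }z\},
$$

$$
D_{\rm W}(p)=\sup_{\varphi\in\mathcal E}\Big|\int\varphi(c^\star)(p-g^\star)\Big|,\qquad
D_{\rm KS}(p)=\|F-F^\star\|_\infty .
$$

Each vanishes exactly under $\mathcal H_0$. For $D_{\rm W}$, this follows from the Cramér–Wold theorem. For a discrepancy $D$, the minimax risk over all tests $T$, possibly randomized, is

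$$
\mathcal R_n(D,\varepsilon)=\inf_T\Big\{\sup_{p\in\mathcal P:\,D(p)=0}\mathbb P_p(T=1)+\sup_{p\in\mathcal P:\,D(p)\geq\varepsilon}\mathbb P_p(T=0)\Big\}.
$$

A test that ignores the data has risk one. Throughout, we set

$$
\tau_\beta=\frac{\beta}{2\beta+q},\qquad \delta_n=\Big(\frac{\ln n}{n}\Big)^{\tau_\beta}.
$$

## 3 Minimax rates for the posterior probabilities of classification

### 3.1 Controlling the uniform estimation error

We first identify the rate that enters the assumptions of El Kolei and Marbac (2025). Their centred moment function for $\varphi(c)=c_1$ is $c_1^\star-\pi_1^\star$.

**Theorem 1.** *Under Assumptions 1, there are a constant $C$ and an estimator $\widehat\theta$ such that, for large $n$ and every $p\in\mathcal P$, with probability at least $1-1/n$,*

$$
\max_k|\widehat\pi_k-\pi^\star_k|+\max_{k,j}\|\widehat f_{kj}-f^\star_{kj}\|_\infty+\|c_{\widehat\theta}-c^\star\|_\infty\leq C\delta_n .
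$$

*Conversely, for any statistics $\widehat\psi_1,\ldots,\widehat\psi_n$ computed from the sample $X_1,\ldots,X_n$,*

$$
\liminf_{n\to\infty}\ \sup_{p\in\mathcal P:\,p=g^\star}\mathbb P_p\Big(\max_{i\leq n}\big|\widehat\psi_i-\{c_1^\star(X_i)-\pi_1^\star\}\big|\geq\delta_n/C\Big)\geq\frac12 .
$$

### 3.2 Separation rates for weak well-specification

The following theorem is our main result.

**Theorem 2.** *Under Assumptions 1, there is a constant $C$ such that:*

1. *$\mathcal R_n(D_{\rm L},\delta_n/C)\to1$ and $\mathcal R_n(D_{\rm L},C\delta_n)\to0$;*
2. *$\mathcal R_n(D_{\rm W},n^{-\tau_\beta}(\ln n)^{-4}/C)\to1$ and $\mathcal R_n(D_{\rm W},C\delta_n)\to0$;*
3. *$\mathcal R_n(D_{\rm KS},1/C)=1$ for every $n$.*

**Remark 1.** These results bear on El Kolei and Marbac (2025) as follows.

- Consider uniformly Lipschitz moment functions that include $c\mapsto c_1$. A rate $n^{-\tau}$ in their Assumption 1-3 is achievable uniformly over $\mathcal P$ if and only if $\tau<\tau_\beta$. Their condition $\tau>1/3$ can thus be met uniformly if and only if $\beta>q$.
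- Their condition $\rho<2\tau$ then restricts the exponent $\rho/2$ to values below $\tau_\beta$. By Theorem 2, a Lévy separation $n^{-\rho/2}$ is uniformly detectable if and only if $\rho/2<\tau_\beta$. The same barrier therefore applies to every test. Their local alternatives are shifts of a moment vector, and we do not claim that their test attains our rate.
- With univariate blocks, the exponent does not depend on $d$. With blocks of dimensions $(d-2,1,1)$, it is $\beta/(2\beta+d-2)$, even when $K=2$ and the simplex is a segment. Protection against dimension comes from the structure of the model.
- The lower bounds hold in arbitrarily small uniform neighbourhoods of every regular mixture, for large enough $L$. They extend to any larger class on which $\theta^\star$ is defined.

*Sketch of proof of Theorem 2.* The upper bounds follow by plugging in the estimator of Theorem 1. For the lower bound, we use Example 1, with $t$ a sum of many small bumps with random heights. Under the alternative, a few bumps in one region are taller than all the others by a fixed proportion. This moves a small mass of posterior probabilities by a distance of order $\delta_n$. The two laws of the heights share about $2\ln n$ moments, so the data cannot separate them.

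Independent heights do not satisfy $\mathcal H_0$, because their counts in the two regions differ. We restore exact equality with compensating bumps, placed at random in two auxiliary cubes. Most heights are zero, which makes the compensating bumps sparse enough to be undetectable. The complete argument is in the appendices. ∎

In this construction, the distribution of $c^\star(X)$ has atoms. The next result shows that excluding atoms does not improve the exponent. Its condition on $\theta^\circ$ holds, for instance, for truncated Gaussian components with common variances and ordered means.

**Theorem 3.** *Suppose that Assumptions 1 hold, that $K=2$, that all blocks are univariate, and that $\beta<d-1$. Suppose also that $f^\circ_{1j}/f^\circ_{2j}$ is nondecreasing for $j\geq2$. Let $\mathcal R_n^M$ be the risk when $\mathcal P$ is restricted to those $p$ for which $c_1^\star(X)$ has a density bounded by $M$ under $g^\star$. For every large enough $M$, there is a constant $C$ such that*

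$$
\mathcal R^M_n(D_{\rm KS},n^{-\tau_\beta}(\ln n)^{-4}/C)\to1
\quad\text{and}\quad
\mathcal R^M_n(D_{\rm KS},C\delta_n)\to0 .
$$

### 3.3 Local alternatives to a well-specified mixture

We now keep the alternatives unchanged and require the level only when the mixture is correct. Let $\bar\delta_n=(\ln n/n)^{\beta/(2\beta+d)}$.

**Theorem 4.** *Under Assumptions 1, if $\varepsilon_n/(n^{-1/2}+\delta_n\bar\delta_n)\to\infty$, there are tests $T_n$ such that*

$$
\sup_{p\in\mathcal P:\,p=g^\star}\mathbb P_p(T_n=1)+\sup_{p\in\mathcal P:\,D_{\rm W}(p)\geq\varepsilon_n}\mathbb P_p(T_n=0)\to0 .
$$

This rate is always polynomially faster than the lower bound in Theorem 2(2). It equals $n^{-1/2}$ when $4\beta^2>qd$. For six univariate blocks and $\beta=2$, separation of order $n^{-1/2}$ suffices when the level is required under the model. Separation $n^{-2/5+o(1)}$ is necessary when the level is required under $\mathcal H_0$.

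## 4 Conclusion

For Hölder densities near a regular mixture with conditionally independent blocks, testing weak well-specification in Lévy distance is exactly as hard as estimating the posterior probabilities uniformly. Theorem 4 locates the difficulty in the requirement to accept misspecified densities that leave the distribution of these probabilities unchanged.

Our procedures depend on the class $\mathcal P$ and serve to establish rates. We make no claim about their computational cost. A logarithmic gap remains in Theorem 2(2) and Theorem 3, and we do not prove that Theorem 4 is optimal. The lower bounds concern omnibus tests, and do not exclude faster rates for a fixed finite family of smooth moment conditions.

## References

- Abraham, K., Castillo, I. and Gassiat, É. (2022). Multiple testing in nonparametric hidden Markov models: an empirical Bayes approach. *J. Mach. Learn. Res.* 23.
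- Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* 45.
- Bonhomme, S., Jochmans, K. and Robin, J.-M. (2016). Estimating multivariate latent-structure models. *Ann. Statist.* 44.
- Braun, H. (1980). A simple method for testing goodness of fit in the presence of nuisance parameters. *J. R. Stat. Soc. B* 42.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Chauveau, D. and Hoang, V. T. L. (2016). Nonparametric mixture models with conditionally independent multivariate component densities. *Comput. Statist. Data Anal.* 103.
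- Du Roy de Chaumaray, M., Levine, M. and Marbac, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.
- El Kolei, S. and Marbac, M. (2025). Goodness-of-fit testing of the distribution of posterior classification probabilities for validating model-based clustering. arXiv:2511.04206.
- Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
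- Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume.*
- Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proc. STOC.*
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## Appendix A. Proof of the main results

The proofs rest on four lemmas. The first describes the projection, and the other three describe the hard instances.

**The projection.** Let $M_j$ denote integration over all blocks except the $j$-th. A function is *additive* if it is a sum of functions of one block each. The $L^2$ projection onto additive functions is

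$$
\Pi u=\sum_jM_ju-(J-1)\int u .
$$

It is bounded on $L^\infty$, and $M_j\Pi=M_j$. Let $\mathbb A$ be the Banach space of $K$-tuples of additive functions in $L^\infty(\mathcal X)$. For $a\in\mathbb A$, set $g_a=\sum_ke^{a_k}$ and $c_{a,k}=e^{a_k}/g_a$. A mixture is represented by $a_k=\ln\pi_k+\sum_j\ln f_{kj}$, and $a^\circ$ represents $\theta^\circ$.

On the model, $\mathcal L(a,p)=\int(g_a-p\ln g_a)$ equals $\mathrm{KL}(p\,\|\,g_a)$ up to a constant. Its gradient $\Phi$ and its Hessian $H$ are

$$
\Phi(a,p)_k=\Pi[c_{a,k}(g_a-p)],
$$

$$
\{H(a,p)u\}_k=\Pi\big[g_ac_{a,k}\,c_a^\top u+(g_a-p)c_{a,k}(u_k-c_a^\top u)\big].
$$

We write $H^\circ=H(a^\circ,g^\circ)$.

**Lemma 1.** *There are $r_0,\eta_0>0$, depending only on $\theta^\circ$, with the following properties. Let $\mathbb B=\{a\in\mathbb A:\|a-a^\circ\|_\infty\leq r_0\}$, and let $p$ be a continuous density with $\|p-g^\circ\|_\infty\leq\eta_0$.*

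1. *The operators $H(a,g_a)$, $a\in\mathbb B$, have uniformly bounded inverses on $\mathbb A$. The map $a\mapsto a-(H^\circ)^{-1}\Phi(a,p)$ is $1/4$-Lipschitz on $\mathbb B$.*
2. *The map $\Phi(\cdot,p)$ has exactly one zero $a^\star$ in $\mathbb B$. It represents the minimizer of $\mathrm{KL}(p\,\|\,g_\theta)$ over the whole model, which is unique up to labels and null sets.*
3. *If $\|p\|_{C^\beta}\leq L$, then $\|a^\star\|_{C^\beta}\leq L'$, where $L'$ depends only on $\theta^\circ$, $\beta$ and $L$.*

**The hard instances.** A *base* is a mixture with proportions $\pi^\circ$ and component densities $\widetilde f_{kj}\in C^\beta$ satisfying two conditions. Each $\widetilde f_{kj}$ is uniformly close enough to $f^\circ_{kj}$, in terms of $\theta^\circ$ and $\eta$. The densities $\widetilde f_{k1}$ are constant on a cube $Q_1=[0,\ell_0]^q$. A base may depend on $n$, provided that $\ell_0$ and a bound on its Hölder norms do not.

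Fix four disjoint congruent closed cubes $A,A',B,B'$ in the interior of $Q_1$. Let $b_1$ be a smooth function supported in $Q_1$, with $\int b_1=0$ and $|b_1|\leq\alpha$. We require that it equal $\alpha$ on $A\cup A'$ and $-\alpha$ on $B\cup B'$. Here $\alpha$ is a small constant, positive unless stated otherwise.

Fix a smooth function $\phi$, compactly supported in $(0,1)^q$, with $\int\phi=0$, $|\phi|\leq1$ and $|\{\phi=1\}|>0$. Divide each of the four cubes into $N\asymp h^{-q}$ cells of side $h$, and let $\phi_i$ be $\phi$ rescaled to cell $i$. For $v\in[-1,1]^{4N}$, set

$$
t_v=\delta\sum_iv_i\phi_i,\qquad 0<\delta\leq h^\beta/C_\phi ,
$$

where $C_\phi$ is chosen so that $\|t_v\|_{C^\beta}\leq1$.

Let $\theta_v$ be the base with $\widetilde f_{11}$ replaced by the density $\widetilde f_{11}(1+t_v)$. Write $g_v$ and $c_v$ for its density and posterior probabilities. The subscript $0$ refers to $v=0$. Let $\Omega_v$ be the odds $c_{v,1}/(1-c_{v,1})$ divided by their value at the origin, which does not depend on $v$. Then

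$$
g_v=g_0(1+t_vc_{0,1}),\qquad \Omega_v=(1+t_v)\Omega_0. \tag{1}
$$

Moreover, $c_{v,1}$ is an increasing function of $\Omega_v$. This function is the same for all $v$, and it is bi-Lipschitz on the relevant range. We call $v$ *balanced* if each nonzero value occurs as often in $A\cup A'$ as in $B\cup B'$.

**Lemma 2.** *For each base, there are functions $b_2$ and $b_3$ with bounded $C^\beta$ norms, equal to one on neighbourhoods of the origin that depend only on $\theta^\circ$, such that the following holds. If $\alpha\geq0$ and $\delta$ are small enough and $L$ is large enough, then*

$$
p_v=g_v(1+b_1b_2b_3)
$$

*belongs to $\mathcal P$ and has projection $\theta_v$. If $v$ is balanced, then $p_v$ satisfies $\mathcal H_0$.*

For $\gamma\in(0,1/2]$ and $\omega\in(0,1]$, let $\mathcal V(\gamma,\omega)$ be the set of vectors $v$ that equal $1$ on at least $N\omega/2$ cells of $A$ and whose remaining coordinates all lie in $[-1+\gamma,1-\gamma]$.

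**Lemma 3.** *Let $\xi\in(0,1)$, and set*

$$
s=\lceil2\ln n\rceil,\qquad \lambda=2(\|g^\circ\|_\infty+\eta)\,nh^q\delta^2,\qquad \omega=\xi e^{-2s\sqrt\gamma}.
$$

*Suppose that*

$$
nh^q/\ln n\to\infty,\qquad \lambda\leq\tfrac14\ln n,\qquad s\xi e^\lambda\to0,\qquad N\omega\to\infty. \tag{2}
$$

1. *For any tests $T_n$,*
$$
\sup_{v\text{ balanced}}\mathbb P_{p_v}(T_n=1)+\sup_{v\in\mathcal V(\gamma,\omega)}\mathbb P_{p_v}(T_n=0)\geq1-o(1).
$$
2. *Let $e_i$ be the indicator vector of cell $i$. The total variation distance between $\mathbb P_{p_0}$ and the average of $\mathbb P_{p_{e_i}}$ over the cells of $A$ tends to zero.*

**Lemma 4.** *There are a base independent of $n$ and constants $\kappa\in(0,1]$, $\gamma_0\in(0,1/2]$ and $C$ such that, for small $\delta$, all $\gamma\leq\gamma_0$, all $\omega$ and all $v\in\mathcal V(\gamma,\omega)$,*

$$
\int_{\{\Omega_v\geq1+\delta\}}p_v-\int_{\{\Omega_v>1+(1-\gamma)\delta\}}g_v\ \geq\ \omega/C-C\delta^\kappa . \tag{3}
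$$

We use two choices of parameters. In both, $\delta=h^\beta/C_\phi$.

- **Choice I.** Fix $\zeta>0$ with $3\zeta<\min\{\kappa\tau_\beta,\ q/(2\beta+q)\}$, and let $\xi=n^{-\zeta}$. Fix $\gamma\leq\gamma_0$ so small that $e^{2s\sqrt\gamma}\leq n^\zeta$ for large $n$. Take $h\asymp(\ln n/n)^{1/(2\beta+q)}$, with a constant so small that $\lambda\leq(\zeta/2)\ln n$. Then $\delta\asymp\delta_n$ and $\omega\geq n^{-2\zeta}$.
- **Choice II.** Take $h\asymp n^{-1/(2\beta+q)}$ and $\gamma=\xi=s^{-2}$. Then $\lambda=O(1)$, $\delta\asymp n^{-\tau_\beta}$ and $\omega=e^{-2}s^{-2}$.

Both choices satisfy (2) for large $n$, and both give $\delta^\kappa=o(\omega)$.

**Proof of Theorem 1.** We first estimate weighted marginals. Let $u:\mathcal X\to[0,1]$ be a fixed function with bounded $C^\beta$ norm, and consider $m$ observations, with $\sqrt n/4\leq m\leq n$. Take an orthonormal basis, supported cell by cell, of the piecewise polynomials of degree less than $\beta$ on a grid of $\mathcal X_j$ with mesh $h'\asymp(\ln n/m)^{1/(2\beta+d_j)}$. Estimate each coefficient of $M_j(up)$ by the empirical mean of $u$ times the basis function.

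The uniform bias is $O(h'^\beta)$. The summands have bounded variance and are bounded by $Ch'^{-d_j/2}$. By Bernstein's inequality and a union bound, all coefficient errors are at most $C(\ln n/m)^{1/2}$ with probability at least $1-n^{-2}$. On this event, the uniform error is at most

$$
C(\ln n/m)^{\beta/(2\beta+d_j)}\leq C(\ln n/m)^{\tau_\beta}. \tag{4}
$$

Let $\mathbb S=\{a\in\mathbb B:\|a\|_{C^\beta}\leq L',\ \int g_a=1\}$. This set contains $a^\star$, and by the Arzelà–Ascoli theorem it contains a finite $1/n$-net $\mathbb S_n$ for the supremum norm. For fixed $a\in\mathbb S$, applying (4) with $u=c_{a,k}$ gives an estimator of $\Phi(a,p)$ with the same order of accuracy.

We iterate on fresh data, as Balakrishnan et al. (2017) do for the EM algorithm. Form disjoint batches of sizes $\lfloor n2^{-r}\rfloor$, for $r=1,\ldots,R=\lceil\frac12\log_2n\rceil$. Start from any $a^{(R)}\in\mathbb S_n$. For $r=R,\ldots,1$, estimate $\Phi(a^{(r)},p)$ by $\widehat\Phi_r$ using batch $r$. Let $a^{(r-1)}$ be a point of $\mathbb S_n$ nearest to $a^{(r)}-(H^\circ)^{-1}\widehat\Phi_r$.

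The nearest-point step at most doubles the distance to $a^\star$, up to an additive $1/n$. Since $a^{(r)}$ is independent of batch $r$, Lemma 1 and (4) give, with probability at least $1-1/n$ and for all $r$,

$$
\|a^{(r-1)}-a^\star\|_\infty\leq\tfrac12\|a^{(r)}-a^\star\|_\infty+C2^{r/2}\delta_n .
$$

Therefore $\widehat a=a^{(0)}$ satisfies

$$
\|\widehat a-a^\star\|_\infty\leq2r_02^{-R}+C\delta_n\sum_{r\geq1}2^{-r/2}\leq C\delta_n. \tag{5}
$$

The upper bound follows, because $\pi_k=\int e^{a_k}$ and $\pi_kf_{kj}=M_je^{a_k}$.

For the converse, use the base of Lemma 4, Choice I and $\alpha=0$. Every $p_v$ then belongs to the model and has $\pi_1^\star=\pi_1^\circ$. By (1), there is a constant $C_1$ such that $c_{e_i,1}-c_{0,1}\geq2\delta/C_1$ on $\{x:\phi_i(x_1)=1\}$. This set has probability at least $h^q/C$, so it contains an observation with probability $1-o(1)$, uniformly in $i$.

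Let $E$ be the event $\max_l|\widehat\psi_l-c_{0,1}(X_l)+\pi_1^\circ|<\delta/C_1$. Under $p_0$, the estimation error is at least $\delta/C_1$ outside $E$. Under $p_{e_i}$, it is at least $\delta/C_1$ on $E$, except with probability $o(1)$. By Lemma 3(2), the probability of such an error under $p_0$ and its average probability under the $p_{e_i}$ have a sum of at least $1-o(1)$. ∎

In the next proofs we use the following consequence of van der Vaart and Wellner (1996, Theorem 2.14.1). For a separable, uniformly bounded class with uniform $L^2$ entropy at most $C/\varepsilon$, the expected supremum of the differences between empirical and true means is $O(n^{-1/2})$. This covers indicators of orthants. It also covers $\mathcal E$, whose entropy in supremum norm is at most $C/\varepsilon$.

**Proof of Theorem 2.** *Upper bounds.* Compute $\widehat a$ on half of the sample, and write $\widehat c=c_{\widehat a}$ and $\widehat g=g_{\widehat a}$. By (5) and the preceding bound, the empirical law of $\widehat c$ on the other half is within $C\delta_n$ of the law of $c^\star$ under $p$. Likewise, the law of $\widehat c$ under $\widehat g$ is within $C\delta_n$ of the law of $c^\star$ under $g^\star$. These statements hold in both the Lévy and the sliced Wasserstein distances, with probability tending to one uniformly over $\mathcal P$.

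The distance between the two estimated laws therefore estimates $D_{\rm L}(p)$, or $D_{\rm W}(p)$, within $2C\delta_n$. Thresholding it gives the required tests.

*Lower bounds in 1 and 2.* Use the base of Lemma 4 and either choice of parameters. Let $z^-<z^+$ be the values of the first posterior probability that correspond to $\Omega_v=1+(1-\gamma)\delta$ and $\Omega_v=1+\delta$. Then $z^+-z^-\geq\gamma\delta/C$. For large $n$ and $v\in\mathcal V(\gamma,\omega)$, inequality (3) becomes

$$
\int_{\{c_{v,1}\geq z^+\}}p_v-\int_{\{c_{v,1}>z^-\}}g_v\geq\omega/C. \tag{6}
$$

Suppose that $D_{\rm L}(p_v)<\varepsilon<z^+-z^-$. The definition of $D_{\rm L}$, applied to the first marginal, bounds the left side of (6) by $\varepsilon$. Hence

$$
D_{\rm L}(p_v)\geq\min(\gamma\delta,\omega)/C.
$$

Under Choice I this is at least $\delta_n/C$, because $\gamma$ is fixed and $\delta=o(\omega)$.

The function $c\mapsto\min\{(c_1-z^-)_+,\ z^+-z^-\}$ belongs to $\mathcal E$. Thus (6) gives $D_{\rm W}(p_v)\geq\gamma\delta\omega/C$. Under Choice II this is at least $n^{-\tau_\beta}(\ln n)^{-4}/C$. Lemmas 2 and 3(1) give both lower bounds.

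*Part 3.* Take $N=1$, with $v=1$ on $A$ and $v=0$ elsewhere, so that $v\in\mathcal V(\gamma_0,1)$. The left side of (3) is at most $D_{\rm KS}(p_v)$, since its first integration set is contained in the second. Thus $D_{\rm KS}(p_v)\geq1/C$ for all small $\delta>0$. As $\delta\to0$, the density $p_v$ converges uniformly to $p_0$, which satisfies $\mathcal H_0$. For fixed $n$, the laws of the samples converge in total variation, so the risk is one. ∎

**Proof of Theorem 3.** On the restricted class, $D_{\rm KS}\leq(1+2M)D_{\rm L}$. The upper bound follows from Theorem 2.

For the lower bound, use Choice II and fix a real number $m$ with $\max(\beta,1)<m<d-1$. For a large constant $C_2$, define $\ell$ and $z_\ell$ by

$$
\ell^{d-1}=\gamma\delta/C_2,\qquad z_\ell(x)=\ell^{d-2}x+(x-\ell)_+^m .
$$

Keep the first block of the base of Lemma 4. For $j\geq2$, choose a polynomial $R_j$, with positive derivative on $[0,2]$, such that $R_j(x^m)$ is uniformly close to $\ln(f^\circ_{1j}/f^\circ_{2j})(x)$ on $[0,1]$. Bernstein approximation preserves monotonicity, so adding a small linear term to a Bernstein approximant gives such a polynomial.

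Let $\widetilde f_{2j}$ be a polynomial density close to $f^\circ_{2j}$, and let $\widetilde f_{1j}\propto\widetilde f_{2j}\exp(R_j\circ z_\ell)$. The functions $z_\ell$ are bounded in $C^\beta$ and converge uniformly to $x^m$. We therefore have a base for large $n$.

*The density bound.* Let $\varrho_j$ be the density of $R_j(z_\ell(U))$, with $U$ uniform on $[0,1]$. A change of variables gives

$$
\int\varrho_j^{\frac{d-1}{d-2}}=\int_0^1\{(R_j\circ z_\ell)'\}^{-\frac1{d-2}}
\leq C\Big(\ell\cdot\ell^{-1}+\int_0^1x^{-\frac{m-1}{d-2}}dx\Big)\leq C .
$$

By Young's inequality,

$$
\|\varrho_2*\cdots*\varrho_d\|_\infty\leq\prod_{j=2}^d\|\varrho_j\|_{(d-1)/(d-2)}\leq C.
$$

Now $\ln\Omega_v$ is a function of $x_1$ plus $\sum_{j\geq2}R_j(z_\ell(x_j))$. It therefore has a bounded density under Lebesgue measure on $\mathcal X$. Since $g_v$ and $\ln\Omega_v$ are uniformly bounded, $c_{v,1}$ has a density bounded by a constant under $g_v$. For large $M$, every $p_v$ belongs to the restricted class.

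*The separation.* Let $v\in\mathcal V(\gamma,\omega)$, and define

$$
E=\{1+(1-\gamma/2)\delta<\Omega_v\leq1+2\delta\}.
$$

The difference $p_v-g_v$ vanishes unless $x_1\in Q_1$. For such $x_1$, with $y=(x_2,\ldots,x_d)$,

$$
\Omega_v=(1+t_v)e^{V(y)},\qquad V(y)=\sum_{j\geq2}\{R_j(z_\ell(x_j))-R_j(0)\}\geq0 .
$$

On $Y=[0,\ell]^{d-1}$ we have $b_2b_3=1$ for large $n$. We also have $e^V\leq1+\gamma\delta/4$ there, if $C_2$ is large. Within $Q_1\times Y$, the set $E$ thus contains $\{t_v=\delta\}$ and misses $\{t_v\leq(1-\gamma)\delta\}$. In particular, it meets only cells where $v_i=1$, and on these cells $b_1=\alpha$. This part of $E$ contributes at least $\omega\ell^{d-1}/C$ to $\int_E(p_v-g_v)$.

Every point of $E$ with $x_1\in Q_1$ satisfies $V(y)\leq4\delta$, and hence $y\in[0,\ell+C\delta^{1/m}]^{d-1}$. Because $m<d-1$, the ratio $\delta^{1/m}/\ell$ decreases polynomially in $n$. The points with $y\notin Y$ therefore contribute at most $C\ell^{d-1}(\delta^{1/m}/\ell)=o(\omega\ell^{d-1})$ in absolute value.

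Finally, $E$ is the event that $c_{v,1}$ lies in an interval. Hence

$$
D_{\rm KS}(p_v)\geq\omega\gamma\delta/C\geq n^{-\tau_\beta}(\ln n)^{-4}/C.
$$

Lemmas 2 and 3(1) conclude the proof. ∎

**Proof of Theorem 4.** On half of the sample, compute $\widehat a$ and a density estimator $\widehat p$, obtained by the construction leading to (4) in dimension $d$. We work on the event where (5) holds and $\|\widehat p-p\|_\infty\leq C\bar\delta_n$, whose probability tends to one uniformly. On this event, for some constant $C_3$,

$$
\big|\,\|\widehat p-\widehat g\|_\infty-\|p-g^\star\|_\infty\big|\leq C_3\bar\delta_n .
$$

Reject if $\|\widehat p-\widehat g\|_\infty>C_3\bar\delta_n$. This does not happen when $p=g^\star$. If it does not happen, then $\|p-g^\star\|_\infty\leq2C_3\bar\delta_n$, which we now assume.

For $\varphi$ in a countable dense subset of $\mathcal E$, define

$$
u_\varphi=H(\widehat a,\widehat g)^{-1}\big(\Pi[\widehat g\,\widehat c_k\,\varphi(\widehat c)]\big)_{k\leq K},\qquad
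\widetilde\varphi=\varphi(\widehat c)-\widehat c^{\,\top}u_\varphi .
$$

By Lemma 1(1), the maps $\varphi\mapsto u_\varphi$ and $\varphi\mapsto\widetilde\varphi$ are linear and bounded in supremum norm. By construction, $\int\widehat g\,\widetilde\varphi\,\widehat c^{\,\top}u=0$ for every $u\in\mathbb A$. Since

$$
g^\star=\widehat g\,\widehat c^{\,\top}(\mathbf 1+a^\star-\widehat a)+O(\delta_n^2),
$$

we obtain $\int g^\star\widetilde\varphi=O(\delta_n^2)$. Also, $\Phi(a^\star,p)=0$ gives $\int(p-g^\star)\,c^{\star\top}u_\varphi=0$. Replacing $\widehat c$ by $c^\star$ in $\widetilde\varphi$ changes it by $O(\delta_n)$. Hence, uniformly in $\varphi$,

$$
\int p\,\widetilde\varphi=\int(p-g^\star)\widetilde\varphi+O(\delta_n^2)=\int(p-g^\star)\varphi(c^\star)+O(\delta_n\bar\delta_n).
$$

The functions $\widetilde\varphi$ have entropy at most $C/\varepsilon$ in supremum norm. The supremum of their absolute empirical means on the second half is thus $D_{\rm W}(p)+O_{\mathbb P}(n^{-1/2}+\delta_n\bar\delta_n)$, uniformly in $p$. We also reject if this supremum exceeds $\varepsilon_n/2$, and both error probabilities tend to zero. ∎

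## Appendix B. Proofs of technical results

**Proof of Lemma 1.** We take $\eta_0<\frac12\min g^\circ$. By continuity and linear independence, the vectors of cell probabilities of $f^\circ_{1j},\ldots,f^\circ_{Kj}$ are linearly independent on a fine enough grid of $\mathcal X_j$. Fix such grids, and step functions $\chi_{kj}$ on them with $\int\chi_{kj}f^\circ_{lj}=\mathbf 1_{\{k=l\}}$.

*Step 1: invertibility of $H^\circ$.* Let $u$ be a tuple of square-integrable additive functions. Write $u_k=\bar u_k+\sum_ju_{kj}(x_j)$, with $\int u_{kj}=0$, and set $W=\sum_ke^{a^\circ_k}u_k$. Then $\langle u,H^\circ u\rangle=\int W^2/g^\circ$.

Multiply $W$ by $\prod_{i\neq j}\chi_{ki}(x_i)$ and apply $M_j$. Every term from a component $l\neq k$ vanishes. Indeed, a term containing $u_{li}$ has a factor $\int\chi_{ki'}f^\circ_{li'}=0$ for some $i'\notin\{i,j\}$, because $J\geq3$, and the term containing $\bar u_l$ has such a factor too. What remains is

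$$
\pi_k^\circ f^\circ_{kj}(x_j)\Big\{\bar u_k+u_{kj}(x_j)+\sum_{i\neq j}\int\chi_{ki}f^\circ_{ki}u_{ki}\Big\}.
$$

Its $L^2$ norm is at most $C\|W\|_2$. Since $u_{kj}$ is centred, we get first $\|u_{kj}\|_2\leq C\|W\|_2$, and then $|\bar u_k|\leq C\|W\|_2$. Thus $H^\circ$ is coercive, and hence invertible on the additive tuples in $L^2$.

Suppose now that $H^\circ u=u'\in\mathbb A$, so that $\|u\|_2\leq C\|u'\|_\infty$. Applying $M_j$ gives

$$
\Gamma_j(x_j)\,(u_{kj}(x_j))_{k\leq K}=M_ju'(x_j)+O(\|u\|_2),\qquad \Gamma_j=M_j[g^\circ c_{a^\circ}c_{a^\circ}^\top].
$$

The matrices $\Gamma_j(x_j)$ are uniformly positive definite, because the products $\prod_{i\neq j}f^\circ_{ki}$ are linearly independent. Hence $\|u\|_\infty\leq C\|u'\|_\infty$, and $H^\circ$ is invertible on $\mathbb A$.

*Step 2: the local minimizer.* Near $(a^\circ,g^\circ)$, the formula for $H$ gives

$$
\|H(a,p)-H^\circ\|\leq C(\|a-a^\circ\|_\infty+\|p-g^\circ\|_\infty)
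$$

in both the $L^2$ and the $L^\infty$ operator norms. For small $r_0$ and $\eta_0$, this proves part 1 and the strict convexity of $\mathcal L(\cdot,p)$ on $\mathbb B$.

We also have $\|\Phi(a^\circ,p)\|_\infty\leq C\|p-g^\circ\|_\infty$. After decreasing $\eta_0$, the contraction of part 1 maps $\mathbb B$ into itself. Its fixed point $a^\star$ is the only zero of $\Phi(\cdot,p)$ in $\mathbb B$, and the strict minimizer of $\mathcal L(\cdot,p)$ there. It satisfies $\|a^\star-a^\circ\|_\infty\leq C\|p-g^\circ\|_\infty$. Summing and integrating the equations $\Phi(a^\star,p)_k=0$ gives $\int g_{a^\star}=1$, so $a^\star$ represents a mixture.

*Step 3: global minimality.* Suppose that part 2 fails for every $\eta_0$. Then there are densities $p^m\to g^\circ$ uniformly and parameters $\theta^m$ with the following two properties. The loss of $\theta^m$ is at most that of the local minimizer for $p^m$, and $\theta^m$ differs from this minimizer even after relabelling. By Pinsker's inequality, $g_{\theta^m}\to g^\circ$ in $L^1$.

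We use Kruskal's theorem (Kruskal, 1977), as in Allman et al. (2009), in the following form. If a tensor of order at least three is a sum of $K$ rank-one terms with linearly independent factors in each mode, then every decomposition with at most $K$ rank-one terms has the same terms.

Along a subsequence, the proportions and cell probabilities of $\theta^m$ converge. By this theorem, their limits are those of $\theta^\circ$ after relabelling. For $i\neq j$,

$$
M_j[\chi_{ki}\,g_{\theta^m}]=\sum_l\Big(\int\chi_{ki}f^m_{li}\Big)\pi_l^mf^m_{lj}.
$$

The left side converges in $L^1$ to $\pi_k^\circ f^\circ_{kj}$, and the integrals converge to $\mathbf 1_{\{k=l\}}$. Thus $f^m_{kj}\to f^\circ_{kj}$ in $L^1$.

We next obtain uniform convergence by optimizing one block at a time. Fix $j$, let $y$ denote the other blocks, and put $G_k^m(y)=\prod_{i\neq j}f^m_{ki}(x_i)$. For $w\in[0,\infty)^K$, define

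$$
\Lambda_m(w;x_j)=\sum_kw_k-\int p^m(x_j,y)\ln\frac{\sum_kw_kG^m_k(y)}{\sum_kG_k^m(y)}\,dy .
$$

Finiteness of the loss implies that $\ln\sum_kG^m_k$ is integrable. As a function of $w(x_j)=(\pi_kf_{kj}(x_j))_k$, the loss therefore equals $\int\Lambda_m(w(x_j);x_j)\,dx_j$ plus a finite constant.

The function $\Lambda_m$ is convex in $w$. The bounded ratios $G^m_k/\sum_lG^m_l$ converge in $L^1$. Hence $\Lambda_m$ and its first two derivatives in $w$ converge uniformly in $x_j$ and on compact subsets of $(0,\infty)^K$. The limit has a stationary point at $(\pi_k^\circ f^\circ_{kj}(x_j))_k$, where its Hessian is uniformly positive definite.

For large $m$, the function $\Lambda_m(\cdot\,;x_j)$ thus has a unique minimizer on $[0,\infty)^K$. This minimizer is continuous in $x_j$ and converges uniformly to the stationary point. By stationarity its coordinates sum to $M_jp^m$, so it defines a mixture. Substituting it strictly lowers the loss, unless it leaves the parameter unchanged.

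Perform this substitution successively for $j=1,\ldots,J$. The resulting parameter converges uniformly to $\theta^\circ$, so it eventually belongs to $\mathbb B$. Its loss is at most that of the strict local minimizer. It must therefore equal this minimizer, and none of the substitutions can have changed $\theta^m$. This is a contradiction.

*Step 4: smoothness.* Let $G^\star_k=\prod_{i\neq j}f^\star_{ki}$. By $M_j\Phi(a^\star,p)=0$, the vector $w^\star(x_j)=(\pi_k^\star f^\star_{kj}(x_j))_k$ solves $\Psi(w,x_j)=0$ for almost every $x_j$, where

$$
\Psi(w,x_j)=\mathbf 1-\int p(x_j,y)\frac{G^\star(y)}{w^\top G^\star(y)}\,dy .
$$

For small $\eta_0$, these solutions lie in a fixed compact subset of the interior of a box contained in $(0,\infty)^K$. On this box, $\partial_w\Psi$ is uniformly positive definite, because $G^\star$ is uniformly close to a linearly independent family. Moreover, $\Psi$ and each of its derivatives in $w$ have bounded $C^\beta$ norm in $x_j$.

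By continuity and compactness a solution exists for every $x_j$. Strong monotonicity makes it unique and gives $|w^\star(x_j)-w^\star(x_j')|\leq C|x_j-x_j'|^{\min(\beta,1)}$. If $\beta>1$, the implicit function theorem gives $\nabla w^\star=-(\partial_w\Psi)^{-1}\partial_{x_j}\Psi$, and repeated differentiation bounds $\|w^\star\|_{C^\beta}$. Taking logarithms proves part 3. ∎

**Proof of Lemma 2.** For $j=2,3$, take a smooth function $\vartheta_j:\mathcal X_j\to[0,1]$ that vanishes near the origin and equals one outside a set of small measure. This measure can be chosen so that $(\int\vartheta_jf^\circ_{kj}f^\circ_{lj})_{k,l}$ is invertible. For any base, the matrix $\Sigma_j=(\int\vartheta_j\widetilde f_{kj}\widetilde f_{lj})_{k,l}$ then has a bounded inverse. Set

$$
b_j=1-\vartheta_j\sum_k(\Sigma_j^{-1}\mathbf 1)_k\widetilde f_{kj}.
$$

Then $\int b_j\widetilde f_{kj}=0$ for every $k$.

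The function $c_{v,k}(p_v-g_v)$ is the $k$-th weighted component of $g_v$ multiplied by $b_1b_2b_3$. Each $M_j$ integrates out at least one of $x_2$ and $x_3$, so

$$
M_j[c_{v,k}(p_v-g_v)]=0\qquad\text{for all }j,k. \tag{7}
$$

In particular, $\int p_v=1$. We also have $\|p_v-g^\circ\|_\infty\leq\|g_0-g^\circ\|_\infty+C(\alpha+\delta)\leq\eta$, and the $C^\beta$ norm of $p_v$ is bounded independently of $v$, $h$ and $n$. We take $L_0$ to be such a bound for the bases used in Appendix A. Thus $p_v\in\mathcal P$.

The representative of $\theta_v$ belongs to $\mathbb B$, and by (7) it is a zero of $\Phi(\cdot,p_v)$. Lemma 1 identifies it as the projection.

For $x_1\in Q_1$, both $g_v$ and $c_v$ depend on $x_1$ only through $t_v(x_1)$. For each bounded measurable $\varphi$, there is therefore a bounded function $\Xi$ such that

$$
\int\varphi(c_v)(p_v-g_v)=\int_{Q_1}b_1\,\Xi(t_v)
=\alpha\Big(\int_{A\cup A'}-\int_{B\cup B'}\Big)\{\Xi(t_v)-\Xi(0)\}.
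$$

The second equality uses $\int b_1=0$. The right side vanishes when $v$ is balanced. ∎

**Proof of Lemma 3.** *Step 1: reduction to independent cells.* Let slab $i$ be the set of $x$ such that $x_1$ lies in cell $i$. By (1), $p_v/p_0=1+\delta v_i\phi_ic_{0,1}$ on this slab. There, $p_0$ and $c_{0,1}$ do not depend on $x_1$, so $\phi_ic_{0,1}$ is centred under $p_0$. All the $p_v$ therefore give the same mass to each slab, and they coincide outside the slabs.

We condition on the slab memberships of the observations, whose law does not depend on $v$. By Chernoff's inequality and (2), with probability tending to one, all slab counts $n_i$ satisfy $n_i\delta^2\leq\lambda$. It suffices to bound the conditional total variation distances on this event.

Conditionally, the slabs are independent. The likelihood ratio $Z_{i,u}$ of height $u$ against height $0$ in slab $i$ satisfies

$$
\mathbb E_0[Z_{i,u}Z_{i,u'}]=(1+uu'\sigma_i^2\delta^2)^{n_i}, \tag{8}
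$$

where $\sigma_i^2\leq1$ is the conditional variance of $\phi_ic_{0,1}$.

*Step 2: sparse heights.* Place $m\leq N$ prescribed heights in distinct, uniformly random cells of one cube, and put zero in its other cells. Let $S$ and $S'$ be independent copies of the occupied set. By (8), the chi-square divergence from the zero configuration satisfies

$$
1+\chi^2\leq\mathbb E\,e^{\lambda\#(S\cap S')}
\leq\sum_{l=0}^m(e^\lambda-1)^l\binom ml\Big(\frac mN\Big)^l
\leq\exp(e^\lambda m^2/N). \tag{9}
$$

Condition (2) gives $e^\lambda/N=\xi e^\lambda/(N\xi)\to0$. Taking $m=1$ proves part 2.

*Step 3: matching moments.* Let $\iota_u$ denote the point mass at $u$. Take the nodes $u_l=(1-\gamma)\cos(l\pi/s)$, for $0\leq l\leq s$. Let $w_l$ be the values at $1$ of the associated Lagrange polynomials. The signed measure

$$
\mu=\iota_1-\sum_lw_l\iota_{u_l}
$$

annihilates all polynomials of degree at most $s$. The sign of $w_l$ is $(-1)^l$, so interpolating the Chebyshev polynomial of degree $s$ gives

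$$
\sum_l|w_l|=\cosh\Big(s\operatorname{arcosh}\frac1{1-\gamma}\Big)\leq e^{2s\sqrt\gamma}.
$$

The positive and negative parts of $\mu$ thus have a common mass $\bar\mu\leq e^{2s\sqrt\gamma}$. Define

$$
\nu_1=(1-\xi)\iota_0+\xi\mu^+/\bar\mu,\qquad \nu_0=(1-\xi)\iota_0+\xi\mu^-/\bar\mu .
$$

These probability measures share their first $s$ moments. All their atoms lie in $[-1+\gamma,1-\gamma]$, except for an atom of $\nu_1$ at $1$, of mass at least $\omega$. Since $s\geq e^2\lambda$, expanding (8) gives

$$
\mathbb E_0\Big[\Big(\int Z_{i,u}\,d(\nu_1-\nu_0)(u)\Big)^2\Big]\leq4\sum_{l>s}\frac{\lambda^l}{l!}\leq4\sum_{l>s}e^{-l}\leq4n^{-2}. \tag{10}
$$

Changing the law of one independent height from $\nu_0$ to $\nu_1$ therefore costs at most $1/n$ in total variation.

*Step 4: the priors.* Under the *intermediate prior*, the heights in $A\cup B$ are i.i.d. with law $\nu_0$, and those in $A'\cup B'$ are zero.

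The *alternative prior* uses $\nu_1$ instead of $\nu_0$ in $A$. Since $N\omega\to\infty$, it gives probability $1-o(1)$ to $\mathcal V(\gamma,\omega)$. By (10), its law of the data is within $N/n=o(1)$ of the intermediate one.

The *null prior* first draws the heights in $A\cup B$ from the intermediate prior. For each nonzero atom $u$ of $\nu_0$, let $\Delta_u$ be its count in $A$ minus its count in $B$, and let $\Delta=\sum_u|\Delta_u|$. If $\Delta>N$, reset $v$ to zero. Otherwise, put $|\Delta_u|$ copies of $u$ in $B'$ when $\Delta_u>0$, and in $A'$ when $\Delta_u<0$. These copies occupy distinct, uniformly random cells. The resulting vector is always balanced.

There are at most $s+1$ nonzero atoms, and $\mathbb E\Delta_u^2\leq2N\nu_0(\{u\})$. The Cauchy–Schwarz inequality gives

$$
\mathbb E[e^\lambda\Delta^2/N]\leq2(s+1)\xi e^\lambda\to0 .
$$

In particular, the reset has vanishing probability. Given the heights in $A\cup B$, inequality (9) shows that the compensating heights change the law of the data by at most $2\{\exp(e^\lambda\Delta^2/N)-1\}^{1/2}$ in total variation. This bound tends to zero in probability, and total variation is at most one, so the average change tends to zero.

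The laws of the data under the null and alternative priors are therefore at total variation distance $o(1)$. This proves part 1. ∎

**Proof of Lemma 4.** *Step 1: the base.* Let $m=\lceil\beta\rceil$, and let $z(x)=(x-\ell_0)_+^m$, applied coordinatewise. Choose $\ell_0$ so small that $f^\circ_{kj}((x_j-\ell_0)_+)$ is uniformly close to $f^\circ_{kj}(x_j)$. We also require that, for $j=2,3$, the cube $Q_j=[0,\ell_0]^{d_j}$ lie in the neighbourhood where $b_j=1$.

The function $f^\circ_{kj}((x_j-\ell_0)_+)$ is a continuous function of $z(x_j)$. By the Weierstrass theorem, we can approximate it uniformly by a polynomial in $z(x_j)$. Let $m'$ exceed the degrees of all these polynomials. For $k=1$ and each $j$, add a small positive multiple of the sum of the $m'$-th powers of the coordinates of $z(x_j)$. Normalizing gives a base whose densities are constant on $Q_j=[0,\ell_0]^{d_j}$ for every $j$. Thus $\Omega_0=1$ on $Q=\prod_jQ_j$.

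Cutting every coordinate at $\ell_0$ divides $\mathcal X$ into $2^d$ boxes. On each box, $\Omega_0-1$ is a ratio of polynomials, with a denominator bounded above and away from zero. On a box other than $Q$, some coordinate exceeds $\ell_0$. In that coordinate the first component has a higher degree than all the others, so the numerator is not the zero polynomial.

A nonconstant polynomial $R$ on a bounded box satisfies $|\{|R|\leq u\}|\leq C_Ru^{1/\deg R}$ (Carbery and Wright, 2001). Hence, for some $\kappa\in(0,1]$, the set

$$
\mathcal N=\{x\notin Q:|\Omega_0(x)-1|\leq4\delta\}
$$

has measure at most $C\delta^\kappa$.

*Step 2: the separation.* Define

$$
E^+=\{\Omega_v\geq1+\delta\},\qquad E^-=\{\Omega_v>1+(1-\gamma)\delta\},\qquad E^0=\{\Omega_0>1\}.
$$

By (1) and $|t_v|\leq\delta\leq1/4$, these sets coincide outside $Q\cup\mathcal N$. Also, $E^0$ does not meet $Q$.

For $x_1\in Q_1$, none of $\mathbf 1_{E^0}$, $g_0$ and $c_{0,1}$ depends on $x_1$. Since $\int b_1=\int b_1t_v=0$, it follows that

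$$
\int_{E^0}(p_v-g_v)=\int_{E^0}g_0(1+t_vc_{0,1})b_1b_2b_3=0 .
$$

On $Q$, we have $p_v-g_v=g_vb_1$ and $\Omega_v=1+t_v$. Let $N_1\geq N\omega/2$ be the number of cells with $v_i=1$. They all lie in $A$, where $b_1=\alpha$. Within $Q$, the set $E^+$ is the union of the sets $\{\phi_i=1\}$ over these cells. Similarly, $E^-\setminus E^+$ is the union of the sets $\{1-\gamma<\phi_i<1\}$ over these cells. Therefore

$$
\begin{aligned}
\int_{E^+}p_v-\int_{E^-}g_v
&=\int(\mathbf 1_{E^+}-\mathbf 1_{E^0})(p_v-g_v)-\int_{E^-\setminus E^+}g_v\\
&\geq N_1h^q\Big(\frac{\alpha}{C}\,|\{\phi=1\}|-C\,|\{1-\gamma<\phi<1\}|\Big)-C\delta^\kappa .
\end{aligned}
$$

The measure of $\{1-\gamma<\phi<1\}$ tends to zero with $\gamma$. For a small enough $\gamma_0$ and all $\gamma\leq\gamma_0$, the term in parentheses is thus at least a positive constant. Since $N_1h^q\geq\omega/C$, inequality (3) follows. ∎
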